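# Tight Bounds for Fastest Node First Broadcasting in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider broadcasting from the fastest processor of a cluster in which processor $p_i$ needs time $t_i$ to send a message, where $t_1\le\dots\le t_n$. The Fastest Node First method (FNF) was known to finish within $1.5T$, where $T$ is the optimal broadcast time. We prove that it finishes within $(4T-t_1)/3$, and this bound is attained. We raise the lower bound on its ratio for arbitrarily large $T/t_1$ from $25/22$ to $246/211$. We also construct instances on which FNF loses $(1-o(1))t_n$. This matches the known additive guarantee and limits how far the first phase of the Khuller–Kim–Woeginger approximation scheme can be improved.

## 1 Introduction

The machines in a workstation cluster rarely have the same speed, so the time needed to distribute a message depends on the order in which they are served. In the model of Banikazemi, Moorthy and Panda [1], any processor may send to any other, and the duration of a transmission is determined by its sender. They proposed the *Fastest Node First* method (FNF), which repeatedly takes the transmission that can end earliest and directs it to the fastest uninformed processor.

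Liu [4] showed that FNF is optimal when there are two speeds, or when each transmission time divides all larger ones. This gives a factor of 2 in general. Khuller and Kim [2] proved that FNF minimizes the sum of completion times. They deduced that its broadcast time $T_{FNF}$ is at most $1.5T$ and at most $T+t_{\lceil n/2\rceil}$. They also gave large instances with ratio tending to $25/22$. A standard example with seven processors has ratio $5/4$ (see [4]). We know of no later improvement to these bounds.

Khuller, Kim and Woeginger [3] gave a polynomial time approximation scheme. It first runs FNF on the processors with transmission time at most $\epsilon'T$, and then handles the others by dynamic programming. Their analysis compares FNF with the time any schedule needs to reach the same number of processors, and shows that the first phase loses at most $3\epsilon'T$.

In this paper we ask how good FNF can be, both alone and as this first phase. As in [3], the source is a fastest processor throughout.

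- We prove a new lower bound on the optimum, which gives $T_{FNF}-t_1\le\frac43(T-t_1)$. The bound holds for the time to reach $k$ processors, for all $k$ at once. No rule that outputs a single schedule has such a guarantee with a constant below $4/3$ (Section 3).
- We give instances with five speeds, arbitrarily large $T/t_1$, and $T_{FNF}/T\ge 246/211>1.165$ (Section 4).
- We show that the supremum of $(T_{FNF}-T)/t_n$ is exactly 1. Moreover, the first phase of the scheme, run with the correct $T$, can lose $(1-o(1))\epsilon'T$ as $\epsilon'\to0$ (Section 5).

Thus the ratio of FNF is exactly $4/3$ when time is measured from the end of the unavoidable first transmission. We do not determine the supremum of $T_{FNF}/T$ itself, which now lies between $5/4$ and $4/3$.

## 2 Problem Definition

There are $n\ge2$ processors with transmission times $0<t_1\le\dots\le t_n$, and $p_1$ holds the message at time zero. An informed processor $p_i$ can inform others one at a time, spending $t_i$ on each. The *completion time* of a processor is the moment it becomes informed. The *broadcast time* of a schedule is its largest completion time, and $T$ is the minimum broadcast time. We write $x^+=\max(x,0)$.

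Let $c_1\le c_2\le\cdots$ be the completion times of $p_1,p_2,\dots$ under FNF, so that $T_{FNF}=c_n$. It is convenient to let FNF continue forever on additional copies of $p_n$. Then $c_2,c_3,\dots$ is the sorted list of all numbers $c_i+jt_i$ with $i,j\ge1$.

We use the following results.

**Theorem 1.** [2] *FNF minimizes the sum of the completion times. In addition, $T_{FNF}\le T+t_{\lceil n/2\rceil}$.*

The first $k$ processors informed by any schedule can be replaced, in order of speed, by $p_1,\dots,p_k$ without delaying anything. This has two consequences. First, the minimum time $T_k$ at which $k$ processors can be informed is the optimal broadcast time for $p_1,\dots,p_k$. Second, Theorem 1 gives the following.

**Corollary 1.** *In any schedule, the completion times of any $k$ processors sum to at least $c_1+\dots+c_k$.*

## 3 A Lower Bound on the Optimal Broadcast Time

We show that $T-t_1\ge\frac34(T_{FNF}-t_1)$. If $T=t_1$, then $n=2$ and there is nothing to prove. Otherwise, scale time so that $T-t_1=3$, and shift the clock so that $c_1=-t_1$ and $c_2=0$. An optimal schedule now ends at time 3, and we must show that FNF ends by time 4.

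By time 4, processor $p_i$ completes $f_i=\lfloor(4-c_i)/t_i\rfloor^+$ transmissions in FNF. Our goal is therefore
$$\sum_{i\ge1} f_i\ge n-1. \tag{1}$$

We first bound the advantage of the optimal schedule by a sum with one term per sender. We then pass these terms up the FNF tree to the source, which pays for them with its transmissions between times 3 and 4.

**Excess of a processor:** Suppose that $K$ processors send in the optimal schedule. List them in nondecreasing order of transmission time, with the source first, and let the $i$th make $g_i\ge1$ transmissions. For $2\le i\le K$, define the *excess*
$$x_i=\begin{cases}4-c_i-t_i-f_i&\text{if }t_i>1,\\ (3-c_i)/t_i-f_i&\text{if }t_i\le1.\end{cases}$$

**Lemma 1.** $\displaystyle n-1-\sum_{i\ge1}f_i\le g_1-f_1+\sum_{i=2}^Kx_i$.

*Proof.* Let $a_i$ be the completion time of the $i$th sender in the optimal schedule. Its transmission time is at least $t_i$, so $a_i+g_it_i\le3$. With $w_i=\max(1,1/t_i)$ we get
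$$g_i\le1+w_it_i(g_i-1)\le1+w_i(3-a_i-t_i).$$
Since $a_1=c_1$, Corollary 1 gives $\sum_{i=2}^k(a_i-c_i)\ge0$ for every $k\le K$. The weights are positive and nonincreasing, so summation by parts gives $\sum_{i=2}^Kw_i(a_i-c_i)\ge0$. Hence
$$n-1=\sum_{i=1}^Kg_i\le g_1+\sum_{i=2}^K\bigl(1+w_i(3-c_i-t_i)\bigr)=g_1+\sum_{i=2}^K(x_i+f_i).\qquad\square$$

**Allowances:** Let $r\ge2$ be the smallest index with $c_r+2t_r>4$, and put $\beta=c_r$. A processor that FNF informs at time $c\ge0$ receives from its parent the *allowance*
$$\xi(c)=\begin{cases}(1-c)^+&\text{if }c<\beta,\\ (1+\beta/2-c)^+&\text{if }c\ge\beta.\end{cases}$$
Note that
$$(1-c)^+\le\xi(c)\le(1-c/2)^+. \tag{2}$$
In particular, $\xi$ vanishes from time 2 on. Write $\xi=\xi_1+\xi_2$, where $\xi_1(c)=(1-c)^+$ and $\xi_2\ge0$.

**Lemma 2.** *Let $c\ge0$, $0<t\le1$ and $m=\lfloor1/t\rfloor+1$. Then*
$$\sum_{j\ge1}\xi_1(c+jt)\le\frac{m-1}2\,\xi_1(c)\qquad\text{and}\qquad\sum_{j\ge0}\xi_2(c+jt)\le\frac{m-1}2.$$
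*The first inequality is strict when $c=0$.*

*Proof.* We have $\xi_1(c+jt)\le\xi_1(c)(1-jt)^+$. As $t>1/m$,
$$\sum_{j\ge1}(1-jt)^+<\sum_{j=1}^{m-1}(1-j/m)=\frac{m-1}2.$$
This proves the claims about $\xi_1$.

If $\beta\ge2$, then $\xi_2=0$. Otherwise let $h=1-\beta/2\in(0,1]$. The function $\xi_2$ vanishes outside $[\beta,\beta+h)$, and on this interval
$$\xi_2(y)\le\min(1-h,\ \beta+h-y)\le\tfrac12.$$
At most $m$ of the points $c+jt$ lie in the interval. If fewer than $m$ do, we are done. If exactly $m$ do, the first contributes at most $1-h$ and the last at most $h-(m-1)t$. Together these two contribute at most $1-(m-1)t<1/m\le1/2$. Each of the other $m-2$ points contributes at most $1/2$. $\square$

The next lemma says that a processor's allowance covers both its excess and the allowances of its children.

**Lemma 3.** *For $2\le i\le K$, we have $x_i+\sum_{j\ge1}\xi(c_i+jt_i)\le\xi(c_i)$.*

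*Proof.* We drop the subscript $i$. Let $S=\sum_{j\ge1}\xi(c+jt)$, and let $y=c+t$ be the completion time of the first child.

*Case 1: $t>1$.* Here $x=4-y-f$. The second child is informed after time 2, so $S=\xi(y)$.

- If $f=0$, then $y>4$. Hence $x<0$ and $S=0$.
- If $f=1$, then $c+2t>4$, so $y>2$ and $S=0$. Also $i\ge r$, so $c\ge\beta$ and $t\ge t_r>2-\beta/2$. Thus $x=3-c-t<1+\beta/2-c\le\xi(c)$.
- If $f\ge2$ and $y\ge2$, then $x\le0$ and $S=0$.
- If $f=2$ and $y<2$, then $c+3t>4$, that is, $3y>4+2c$. By (2), $x+S\le3-3y/2<1-c\le\xi(c)$.
- If $f\ge3$ and $y<2$, then (2) and $y>1+c$ give $x+S\le2-3y/2<1-c\le\xi(c)$.

*Case 2: $t\le1$.* Since $f>(4-c)/t-1$, we have $x<1-1/t\le0$. Put $m=\lfloor1/t\rfloor+1$ and $v=(1-c)^+$. By (2), it suffices to show that $x+S\le v$.

If $m\ge3$, then $x<2-m$, and Lemma 2 gives
$$x+S<2-m+\frac{(1+v)(m-1)}2=v-\frac{(m-3)(1-v)}2\le v.$$

Now let $m=2$, so that $1/2<t\le1$.

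- If $y\le1$, the terms $\xi_1(c+jt)$ sum to $1-y=v-t$. The terms $\xi_2(c+jt)$ sum to at most $1/2<t$ by Lemma 2. Hence $S<v$.
- If $1<y<2$, at most two children are informed before time 2, so $S\le2-y$ by (2). Hence $x+S<3-(t+1/t)-c\le1-c\le v$.
- If $y\ge2$, then $S=0$. $\square$

**Charging the source:** We now prove (1), in two ranges of $t_1$.

**Lemma 4.** *Inequality (1) holds if $t_1\le4/3$.*

*Proof.* Sum Lemma 3 over $2\le i\le K$. Each of $p_2,\dots,p_K$ has its FNF parent among $p_1,\dots,p_K$, and allowances are nonnegative. After cancellation we are left with the allowances of the children of the source:
$$\sum_{i=2}^Kx_i\le\sum_{j\ge0}\xi(jt_1)=:W.$$
We also have $f_1-g_1\ge\lfloor4/t_1\rfloor-\lfloor3/t_1\rfloor$.

If $t_1\le1$, put $m=\lfloor1/t_1\rfloor+1$. Then $f_1-g_1\ge m-1$, and Lemma 2 gives $W<1+\frac{m-1}2+\frac{m-1}2=m$.

If $1<t_1\le4/3$, then $f_1-g_1\ge1$, and $W=\xi(0)+\xi(t_1)<2$ by (2).

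In both cases the right side of Lemma 1 is less than 1. The left side is an integer, so it is at most 0. $\square$

**Lemma 5.** *Inequality (1) holds if $t_1>4/3$.*

*Proof.* Let $G$ be the number of transmissions in the optimal schedule that are not made by the source. As $f_1\ge g_1$, it suffices to show that $\sum_{i\ge2}f_i\ge G$. This is trivial for $G=0$. If $G=1$, then $t_2\le3$ and $f_2\ge1$.

Suppose that $G\ge2$. At most one of the $G$ transmissions starts before time $t_1$. The others lie within $[t_1,3]$. They have distinct senders, because $3t_1>3$, and each of these senders has transmission time at most $3-t_1<5/3$.

These senders are informed by time $3-t_1<2t_1$. Before time $2t_1$, at most three processors other than the source are informed. Hence $G\le4$ and $t_2,\dots,t_G<5/3$.

In FNF we have $c_2=0$ and $c_3\le c_4\le t_2<5/3$. Therefore $f_2\ge2$, and $f_i\ge1$ for $3\le i\le G$. $\square$

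We now return to the original clock.

**Theorem 2.** *On every instance, $T_{FNF}\le(4T-t_1)/3$. More generally, $c_k-t_1\le\frac43(T_k-t_1)$ for all $2\le k\le n$.*

*Proof.* The first claim follows from Lemmas 4 and 5. For the second, apply the first to $p_1,\dots,p_k$. $\square$

**Theorem 3.** *There is an instance on which every schedule, for some $k\ge3$, needs time at least $t_1+\frac43(T_k-t_1)$ to have $k$ processors informed. On this instance $T_{FNF}=(4T-t_1)/3>T$.*

*Proof.* We use the standard example, with transmission times $1,2,3,3,3,3,3$. Informing $p_2$ first shows that $T_5\le3$. Informing $p_3$ first and $p_2$ second shows that $T_7\le4$.

Consider any schedule. If its first receiver is not $p_2$, only the source completes transmissions before time 4. The fifth processor is then informed no earlier than $4>1+\frac43\cdot2$.

If its first receiver is $p_2$, then before time 5 the source completes at most four transmissions, $p_2$ at most one, and the others none. The seventh processor is then informed no earlier than $5=1+\frac43\cdot3$.

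FNF falls in the second case, so Theorem 2 forces $T_{FNF}=5$ and $T=4$. $\square$

## 4 Large Instances with a Bad Ratio

In the last example, FNF is late by just one transmission of the source. We now construct instances in which it is late by arbitrarily many.

**Theorem 4.** *For every integer $N\ge1$, there is an instance with five speeds, $t_1=1$ and $n=374N+1$, such that $T\le211N$ and $T_{FNF}\ge246N$.*

*Proof.* Besides the source there are four classes of processors.

| Class | A | B | C | D |
|---|---|---|---|---|
| Transmission time | $41N$ | $80N$ | $112N$ | $164N$ |
| Number of processors | $6N$ | $16N$ | $66N$ | $286N$ |

Let $I(a,b)$ denote the set of integer times in $(aN,bN]$.

In FNF the source informs class A at the times $I(0,6)$ and class B at $I(6,22)$. The other transmissions ending by $82N$ are those of the source at $I(22,82)$ and the first transmissions of class A at $I(41,47)$. There are $66N$ of these, so they inform exactly class C. Class D is informed after $82N$.

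Before time $246N$, a processor in class A, B, C or D therefore completes at most 5, 2, 1 or 0 transmissions, respectively. Including the source, the total is at most
$$(246N-1)+30N+32N+66N=374N-1<n-1.$$
Thus $T_{FNF}\ge246N$.

A better schedule lets the source send at the times $I(0,211)$ and places the other senders as follows.

| Class | Informed at | Senders | Transmissions each |
|---|---|---|---|
| A | $I(0,6)$ by the source | $6N$ | 5 |
| B | $I(6,18)$ and $I(47,51)$ by the source | $16N$ | 2 |
| C | $I(51,99)$ by the source, $I(82,88)$ by A, $I(86,98)$ by B | $66N$ | 1 |
| D | $I(18,47)$ by the source, $I(41,47)$ by A | $35N$ | 1 |

All transmissions end by $211N$, since
$$6+5\cdot41=51+2\cdot80=99+112=47+164=211.$$
There are $(211+30+32+66+35)N=374N$ transmissions. The $251N$ of them that do not inform a sender go to the remaining processors of class D. $\square$

## 5 The Loss in the Approximation Scheme

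We next show that FNF can be late by almost the transmission time of the slowest processor.

The idea is to let transmission times grow slowly over many rounds. A small part of the FNF tree starts slightly late. It therefore receives slightly slower processors in every round, and its delay keeps growing. A better schedule shares the slower processors among all parts of the tree.

**The instance:** Fix a power of two $Q\ge8$, and let $D$ be a large multiple of $Q$. Asymptotic notation refers to $D\to\infty$, with constants that may depend on $Q$. Put
$$u=D/Q,\qquad\sigma=\lceil D^{2/3}\rceil,\qquad L=\lceil2\log_2D\rceil,$$
$$\mu_k=\sum_{j=0}^{k-1}(u+j-1),\qquad b_k=\mu_k-\sigma/2,\qquad H=\mu_D+D-\sigma.$$
Note that $L=o(\sigma)$ and $L\sigma=o(u)$. Define $\tau(x)=u+k$ for $b_{k-1}<x\le b_k$, where $1\le k\le D$, and $\tau(x)=u+D+1$ for $x>b_D$.

The first $Q$ processors are called *roots*. The first $Q-4$ are *early* and have transmission time $u-\sigma$. The other four are *late* and have transmission time $u+1$. FNF informs the roots in $\log_2Q$ synchronous doubling steps. We reset the clock to zero at the end of these steps.

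From then on, let every informed processor send without pause, and give a processor informed at time $x>0$ the transmission time $\tau(x)$. The instance consists of the first
$$n=(Q-\tfrac32)2^D$$
processors informed. Since $\tau$ is nondecreasing, this process is the FNF schedule of the instance. Also $t_n\le u+D+1$.

**States:** A *state* of depth $k$ consists of a root and a string of $k$ bits. Each state has a *holder* and a *clock*. For the empty string, the holder is the root and the clock is 0. Appending a bit advances the clock to the end of the holder's next transmission. Bit 0 keeps the holder, and bit 1 replaces it by the receiver. Distinct states of the same depth have distinct holders.

For a given string, let $A_j$ be the number of trailing zeros in its first $j$ bits. We say that the holder at depth $j$ has *level* $j-A_j$, so roots have level 0. Put $Z_k=\sum_{j=0}^{k-1}(1-A_j)$. A string of length $k\le D$, or a state with that string, is *regular* if
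$$A_j\le L\quad\text{and}\quad|Z_j|\le\sigma/4\qquad\text{for all }j\le k.$$

**Lemma 6.** *The fraction $\delta$ of strings of length $D$ that are irregular is $o(1)$.*

*Proof.* Choose the bits independently and uniformly. The probability that some $A_j$ exceeds $L$ is at most $D2^{-L}\le1/D$.

The process $M_k=2A_k-Z_k$ has increments $\pm(A_k+1)$ with equal conditional probabilities, so it is a martingale. The variable $A_k+1$ is dominated by a geometric variable of mean 2, whose second moment is 6. Hence $\mathbb E M_D^2\le6D$. By Kolmogorov's maximal inequality for martingales,
$$\Pr\Bigl[\max_{k\le D}|M_k|>\sigma/8\Bigr]\le384D/\sigma^2=o(1).$$
Outside these two events, $|Z_k|\le2L+\sigma/8\le\sigma/4$ for all $k$. $\square$

**Lemma 7.** *Consider a regular state of depth $k\ge1$ in FNF, with clock $X$.*

1. *If its root is early, then $\mu_k-(L+2)\sigma\le X\le\mu_k-3\sigma/4$ and $\tau(X)=u+k$.*
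2. *If its root is late, then $|X-\mu_k-k|\le\sigma/4$ and $\tau(X)=u+k+1$.*

*Proof.* We use induction on $k$. Under a late root, the holder at depth $j<k$ has transmission time $u+j-A_j+1$. Thus $X=\mu_k+Z_k+k$, which lies in $(b_k,b_{k+1}]$.

Under an early root, the holder has transmission time $u+j-A_j$, reduced by $\sigma$ when it is the root itself. The root is the holder at between 1 and $L+1$ of the depths $j<k$. Thus $X=\mu_k+Z_k-J\sigma$ with $1\le J\le L+1$. As $b_k-b_{k-1}\ge u-1$ and $L\sigma=o(u)$, this lies in $(b_{k-1},b_k]$. $\square$

Irregular states may run ahead of the others, so we must bound how many processors they inform.

**Lemma 8.** *Let $2\le k\le D$, and consider a state in FNF with clock $X>\max(0,b_{k-2})$. Among the holders of this state and its extensions, $O(2^{D-k})$ are informed by time $H$.*

*Proof.* We may assume that $X\le H$. For $0<x\le H$, let $\rho(x)=\int_x^Hdy/\tau(y)$. We have $H\le b_{D+1}$, and each interval $(b_{i-1},b_i]$ with $i\le D+1$ contributes at most 1 to the integral. Hence $\rho(X)\le D-k+3$.

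Take a processor informed at time $x>0$, and put $t=\tau(x)$. For each $j\ge1$ with $x+jt\le H$, let $r_j=\rho(x)-\rho(x+jt)$. The later breakpoints of $\tau$ are at least $t/2$ apart, so $t\le\tau\le t+2j$ on $[x,x+jt]$. Also $\tau\le2Qu$ everywhere. Therefore
$$\max\bigl(j-2j^2/u,\ j/(2Q)\bigr)\le r_j\le j.$$
Using $2^{-r}\le2^{-j}+(j-r)2^{-r}$ for $r\le j$, we obtain
$$\sum_j2^{-r_j}\le1+\kappa/u,\qquad\text{where }\kappa=\sum_{j\ge1}2j^2\,2^{-j/(2Q)}=O(1).$$
Set $z=2(1+\kappa/u)^{2Q}$. Since $r_j\ge1/(2Q)$, we get $\sum_jz^{-r_j}\le1$.

Give a processor informed at time $x\le H$ the weight $z^{\rho(x)}\ge1$. We have just shown that its children informed by $H$ together weigh no more than it does. Its subtree, cut off at time $H$, thus has at most $z^{\rho(x)}$ leaves. The last child of every inner node is a leaf, because a child is no faster than its parent. The subtree therefore has at most $2z^{\rho(x)}$ nodes.

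The holder of the given state has transmission time at least $u/2$. If its $j$th child after time $X$ is informed at time $x\le H$, then $\rho(x)\le\rho(X)-j/(4Q)$. Summing over $j$ gives $O(z^{\rho(X)})$ processors. Finally, $(z/2)^{D+3}=O(1)$ because $D=Qu$. $\square$

**Lemma 9.** *FNF informs fewer than $n$ processors by time $H$.*

*Proof.* Cut each infinite bit string at its first irregular prefix, or at depth $D$ under an early root, or at depth $D-1$ under a late root, whichever comes first. Every processor is the holder of a cut state or of an extension of one.

There are at most $(Q-4)2^D+4\cdot2^{D-1}=(Q-2)2^D$ regular cut states. By Lemma 7, the next transmission from such a state ends no earlier than
$$\mu_D-(L+2)\sigma+(u+D-L)>H$$
under an early root, and no earlier than
$$\mu_{D-1}+(D-1)-\sigma/4+(u+D-L)=\mu_D+D+1-\sigma/4-L>H$$
under a late root. Each regular cut state therefore accounts for its holder only.

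An irregular cut state has depth $k\ge2$, and its predecessor is regular. Its clock exceeds $b_{k-2}$ by Lemma 7, so it accounts for $O(2^{D-k})$ processors by Lemma 8. The sum of $2^{-k}$ over these states is at most $Q\delta$.

By Lemma 6, the total is at most $(Q-2+o(1))2^D<n$. $\square$

**A better schedule:** We now spread the slower processors of each level over $Q-1$ roots.

**Lemma 10.** *Some schedule informs all $n$ processors by time $\mu_D+4D/(Q-1)+o(D)$.*

*Proof.* Inform the roots as before, and number $Q-1$ of them modulo $Q-1$. Divide the levels $1,\dots,D-1$ into $Q-1$ blocks of at most $\lceil D/(Q-1)\rceil$ consecutive levels, numbered in the same way. Root $a$ *marks* blocks $a,a+1,a+2,a+3$, so each level is marked by four roots.

Under each chosen root, every processor makes one transmission at each subsequent depth, up to depth $D$. For $1\le k<D$, fill the $2^{k-1}$ positions of level $k$ with processors of transmission time $u+k+1$ if the root marks this level, and $u+k$ otherwise. Fill level $D$ with dummies, which never send.

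We check that the instance contains enough processors. For $1\le k\le D$, the number needed with transmission time $u+k$ is at most
$$(Q-5)2^{k-1}+4\cdot2^{k-2}.$$
Consider the regular FNF states that end in bit 1 and have depth $k$ under an early root or depth $k-1$ under a late root. By Lemma 7, their holders have transmission time $u+k$ and are informed by $H$. They belong to the instance by Lemma 9. Their number is at least
$$(1-2\delta)\bigl((Q-4)2^{k-1}+4\cdot2^{k-2}\bigr).$$
In both displays the second term is omitted when $k=1$. Once $2\delta Q\le1$, the supply meets the demand for every $k$.

Now follow a regular string of length $D$ in the new schedule. The holder at depth $j<D$ has transmission time $u+j-A_j$, unless it is a root or its level is marked. In those cases its transmission time is at most one larger. Since $A_j\le L$, the final clock is at most
$$H'=\mu_D+\sigma/4+(L+1)+4\bigl(\lceil D/(Q-1)\rceil+L\bigr).$$
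Thus at least $(1-\delta)(Q-1)2^D\ge n$ processors and dummies are informed by $H'$. Stop the schedule at $H'$, put each uninformed processor in the place of an informed dummy, and discard the other dummies. $\square$

**Theorem 5.** *For every $\eta>0$ and every sufficiently small $\epsilon'>0$, there is an instance with $t_n\le\epsilon'T$ and*
$$T_{FNF}\ge\bigl(1+(1-\eta)\epsilon'\bigr)T.$$
*In particular, the supremum of $(T_{FNF}-T)/t_n$ over all instances is 1.*

*Proof.* We may assume that $\eta<1$. Let $\theta=u+D+1\ge t_n$. By Lemmas 9 and 10,
$$\frac{T_{FNF}-T}{\theta}\ge\frac{1-4/(Q-1)}{1+1/Q}-o(1).$$
Fix $Q$ so that this exceeds $1-\eta/2$ for all large $D$.

The same lemmas and Theorem 1 give $T=\mu_D+O(D)$. Hence $\theta/T=(\alpha+o(1))/D$ for a constant $\alpha>0$. For small $\epsilon'$, we can therefore choose a large multiple $D$ of $Q$ with
$$(1-\eta/2)\epsilon'\le\theta/T\le\epsilon'.$$
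This proves the first claim. The second follows from the first and Theorem 1. $\square$

On these instances every processor is fast in the sense of [3], so the scheme, run with the correct $T$, returns the FNF schedule. The bound $3\epsilon'T$ on the loss of its first phase therefore cannot be replaced by $\lambda\epsilon'T$ for any constant $\lambda<1$.

## 6 Multicast

In a multicast only a given set of processors must be informed, and the others may act as helpers. The reduction in [2, 3] carries Theorem 2 over to this problem.

**Theorem 6.** *Suppose that the source is a fastest processor and the optimal multicast time is $T>0$. Then at most $n$ runs of FNF suffice to find a multicast schedule of length at most $(4T-t_1)/3$.*

*Proof.* If an optimal schedule uses $k$ helpers, we may take them to be the $k$ fastest processors outside the given set. For each $k$, run FNF on the source, the given set and these helpers, and keep the best result. Theorem 2 applies to the run with the correct $k$. $\square$
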